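# Cooperative Detection: A Larger Inner Bound, and the Exact Region for Testing Against Independence at Zero Cooperation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends a rate-limited message to two detectors, and the first detector sends a rate-limited message to the second. All three observe finite-alphabet memoryless sources. There are two hypotheses, and both detectors seek a large error exponent under the alternative, whose pmf has full support. We enlarge the inner bound of Escamilla, Zaidi and Wigger on the exponents region. In the new scheme the sensor tests its observation against the codebook of the first detector, and the cooperation message is binned. On suitable sources, the earlier exponent of the second detector is arbitrarily small while the new one is arbitrarily large. We then treat testing against independence with arbitrarily correlated detector observations. At zero cooperation rate we find the exponents region in single-letter form, for every sensor rate and every pair of Type-I error thresholds. At positive cooperation rates and vanishing Type-I errors, we give an outer bound that is tight in two regimes.

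## I. Introduction

Consider an encoder (the sensor) that observes $X^n$ and two detectors that observe $Y^n$ and $Z^n$. The triples $(X_t,Y_t,Z_t)$ are i.i.d., with pmf $P_{XYZ}$ under the null hypothesis and $\bar P_{XYZ}$ under the alternative. Both detectors receive one message of rate $R_1$ from the encoder. Detector 2 also receives a message of rate $R_2$ from Detector 1. We ask which pairs of Type-II error exponents are attainable when the Type-I error probabilities may not exceed $\epsilon_1$ and $\epsilon_2$.

This is the cooperative detection problem of Escamilla, Zaidi and Wigger [1], who write $Y_1,Y_2$ for $Y,Z$. Their main theorem is an inner bound on the exponents region. We improve it for general hypotheses, and we prove it optimal in a setting that they left open.

### A. Related Works

With one detector, achievable exponents were found by Ahlswede and Csiszár [3] and by Han [4]. Shimokawa, Han and Amari [5] added binning. Their scheme is optimal for testing against conditional independence [6] but not in general [7], and Kochman and Wang [8] improved its decision rule. Wu and Watanabe [9] showed that Han's exponent is optimal when the null pmf is a product. They also proved, by a coupling argument, that Han's expression at the Wyner–Ziv rate is a general upper bound. They credit this bound to independent work (their reference [7]), which also settles the product case.

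For the present network, the inner bound of [1] reappears in [2]. Both papers prove it optimal for testing against independence when $R_2=0$, the Type-I errors vanish, and $Y$ is independent of $Z$. Correlated observations and positive $R_2$ are left open in [1, Remark 1]. Zhao and Lai [10] study the network when only Detector 2 decides. The two-hop schemes of [11], with and without binning, also apply here.

### B. Focus and Main Contributions

Alphabets are finite and $\bar P_{XYZ}>0$ throughout, as in [1].

Theorem 1 is an inner bound for general hypotheses that contains the bound of [1]. Its new ingredient is a check at the encoder. The encoder never learns which codeword Detector 1 selects, but it can verify that none of the available codewords is unusually correlated with $X^n$. The idea of such a threshold comes from [8], where the receiver applies it within the received bin. Proposition 1 shows that the check at the encoder gives an unbounded gain over both [1] and [11].

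The other results concern testing against independence, $\bar P_{XYZ}=P_XP_{YZ}$. Theorem 2 gives the exact region at $R_2=0$, for any correlation between $Y$ and $Z$ and all $\epsilon_1,\epsilon_2\in(0,1)$. For $R_2>0$ and vanishing Type-I errors, Theorem 3 gives an outer bound. It is tight if $R_2\ge H(Y|Z)$. It is also tight if $R_1\ge H(X)$ and $Y,Z$ are conditionally independent given $X$. We do not determine the region at all positive rates.

Our converses adapt the coupling method of [9]. Here the two coupled sequences are both noisy versions of the encoded source, so the source is redrawn symbol by symbol along with the coupling. Single-letterization then leaves the same excess term in the rate and in both exponents, and time-sharing removes it. For nonvanishing Type-I errors we blow up rectangles as in [12] and change measure as in [14], [15]. A change of behavior at $\epsilon_1+\epsilon_2=1$ was found for other networks in [13], [14].

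### C. Outline and Notation

Section II gives the model, Section III the results, and Section IV the longer proofs.

Logarithms are natural. Single-letter information quantities without a subscript are evaluated under the null hypothesis. We write $D(\cdot\|\cdot|\cdot)$ for conditional divergence and $\hat I$ for empirical mutual information. A tuple of sequences is *$\mu$-typical* if its type is within $\ell_1$-distance $\mu$ of the corresponding null pmf and vanishes wherever that pmf does.

If an event has probability at least $a>0$ under $Q$ and at most $b$ under $Q'$, data processing gives

$$\log(1/b)\le \big(D(Q\|Q')+\log 2\big)/a. \tag{1}$$

## II. System Model

The encoder sends $M_1=\phi_{1,n}(X^n)$. Detector 1 sends $M_2=\phi_{2,n}(M_1,Y^n)$ and decides from $(M_1,Y^n)$. Detector 2 decides from $(M_1,M_2,Z^n)$. A detector *accepts* when it declares the null hypothesis. Let $\alpha_{k,n}$ be the probability that Detector $k$ rejects under the null, and $\beta_{k,n}$ the probability that it accepts under the alternative. Let $\|\phi_{k,n}\|$ be the size of the range of $\phi_{k,n}$.

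**Definition 1.** Fix $R_1,R_2\ge0$ and $\epsilon_1,\epsilon_2\in(0,1)$. A nonnegative pair $(\theta_1,\theta_2)$ is *achievable* if some sequence of codes satisfies, for $k=1,2$,

$$\limsup_n\alpha_{k,n}\le\epsilon_k,\qquad \liminf_n-\tfrac1n\log\beta_{k,n}\ge\theta_k,\qquad \limsup_n\tfrac1n\log\|\phi_{k,n}\|\le R_k.$$

**Definition 2.** The *exponents region* $\mathcal E(R_1,R_2,\epsilon_1,\epsilon_2)$ is the closure of the set of achievable pairs. Its intersection over all $\epsilon_1,\epsilon_2\in(0,1)$ is denoted $\mathcal E(R_1,R_2)$.

## III. Cooperative Detection

### A. General Hypotheses

Call a finite-valued pair $(U,V)$ *admissible* if $P_{UVXYZ}=P_{XYZ}P_{U|X}P_{V|UY}$. For such a pair put $\bar P_{UVXYZ}=\bar P_{XYZ}P_{U|X}P_{V|UY}$, and define

$$
\begin{aligned}
E_1(U)&=\min\{D(\pi_{UXY}\|\bar P_{UXY}):\ \pi_{UX}=P_{UX},\ \pi_{UY}=P_{UY}\},\\
E_2(U,V)&=\min\{D(\pi\|\bar P_{UVXYZ}):\ \pi_{UX}=P_{UX},\ \pi_{UVY}=P_{UVY},\ \pi_{UVZ}=P_{UVZ}\}.
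\end{aligned}
$$

The inner bound of [1, Theorem 1] consists of the nonnegative pairs that satisfy, for some admissible $(U,V)$,

$$\theta_1\le E_1(U),\quad\theta_2\le E_2(U,V),\quad I(U;X)\le R_1,\quad I(V;Y|U)\le R_2. \tag{2}$$

To state the new bound, let $\mathcal K$ be the set of pmfs $\pi_{UVXYZ}$ with $\pi_{UX}=P_{UX}$, $\pi_{UVY}=P_{UVY}$, $\pi_{UZ}=P_{UZ}$ and

$$I_\pi(V;X|U)\le I(V;Y|U). \tag{3}$$

Let $\rho=\max\{0,I(V;Y|U)-R_2\}$, and define

$$
\begin{aligned}
E_a(U,V)&=\min_{\pi\in\mathcal K:\ \pi_{UVZ}=P_{UVZ}}D(\pi\|\bar P_{UVXYZ}),\\
E_b(U,V)&=\min_{\pi\in\mathcal K:\ I_\pi(V;Z|U)\le\rho}D(\pi\|\bar P_{UVXYZ})+R_2-I(V;Y|U,Z).
\end{aligned}
$$

When $\rho=0$, set $E_b(U,V)=\infty$ instead.

**Theorem 1 (Inner Bound).** *For all $R_1,R_2\ge0$, the region $\mathcal E(R_1,R_2)$ contains every nonnegative pair with*

$$\theta_1\le E_1(U),\qquad\theta_2\le\min\{E_a(U,V),E_b(U,V)\}$$

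*for some admissible $(U,V)$ such that $I(U;X)\le R_1$ and $I(V;Y|U,Z)\le R_2$.*

*Proof:* See Section IV-A. ∎

A pair $(U,V)$ allowed in (2) has $\rho=0$ and $E_a\ge E_2$, so Theorem 1 contains (2). For constant $X$ and $U$ it gives the exponent of [8] on the cooperation link. The message $M_1$ is not binned, so [5] and [8] can do better for Detector 1 alone.

The next result isolates the effect of constraint (3).

**Proposition 1.** *For every $K>0$ there are a rate $R_2>0$ and hypotheses with $|\mathcal X|=4$, $|\mathcal Y|=|\mathcal Z|=2$, $\bar P_{XYZ}>0$ and $P_{XYZ}=\bar P_X\bar P_Y\bar P_Z$ for which the following holds at $R_1=0$. Every pair in (2) has $\theta_2\le1/K$, while Theorem 1 achieves $\theta_2\ge K$.*

*Proof:* See Section IV-B. ∎

**Remark 1.** The bounds of [11, Theorems 1 and 3] are also at most $1/K$ here. Under a product null, their rate constraints imply those of (2) for the pair $((S,U),V)$ in their notation. Their exponent is at most the minimum of the divergence in $E_2$ over a larger set. Proposition 1 also shows that the optimality of Han's scheme under a product null [9] does not extend to this network.

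### B. Testing Against Independence

In this subsection we assume

$$\bar P_{XYZ}=P_XP_{YZ},\qquad P_X>0,\quad P_{YZ}>0. \tag{4}$$

For any pmf $Q_{WYZ}$ define

$$C_Q(W)=\min_\kappa D(\kappa\|P_{Z|Y}|Q_{WY}),$$

where $\kappa(z|w,y)$ ranges over the channels with $\sum_yQ(w,y)\kappa(z|w,y)=Q(w,z)$ for all $w,z$. For admissible $(U,V)$ let

$$F(U,V)=I(U;Y)+C_P(U,V).$$

For constant $V$ we write $F(U)$. By the chain rule,

$$F(U)=\min\{D(\pi_{UYZ}\|P_UP_{YZ}):\ \pi_{UY}=P_{UY},\ \pi_{UZ}=P_{UZ}\}.$$

The choice $\kappa=P_{Z|UY}$ is feasible in $C_P(U,V)$, so

$$I(U;Y)\le F(U,V)\le I(U;Y,Z)\le I(U;X). \tag{5}$$

Under $\bar P$, the variable $X$ is independent of $(V,Y,Z)$ given $U$. Discarding $X$ cannot increase the divergences in $E_1$ and $E_2$, and nothing is lost when $\pi$ draws $X$ from $P_{X|U}$. Hence

$$E_1(U)=I(U;Y),\qquad E_2(U,V)=F(U,V). \tag{6}$$

Let $\mathcal R(R_1)$ be the set of nonnegative pairs that satisfy

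$$\theta_1\le I(U;Y),\qquad\theta_2\le F(U),\qquad I(U;X)\le R_1$$

for some $U$ forming a Markov chain $U-X-(Y,Z)$. Let $\theta_k^*$ be the largest value of $\theta_k$ in $\mathcal R(R_1)$.

**Theorem 2 (Zero Cooperation Rate).** *Assume (4). For all $R_1\ge0$ and $\epsilon_1,\epsilon_2\in(0,1)$,*

$$\mathcal E(R_1,0,\epsilon_1,\epsilon_2)=\begin{cases}\mathcal R(R_1),&\epsilon_1+\epsilon_2<1,\\ [0,\theta_1^*]\times[0,\theta_2^*],&\epsilon_1+\epsilon_2\ge1.\end{cases}$$

*It suffices to take $|\mathcal U|\le|\mathcal X|+2$, and one cooperation bit is enough.*

*Proof:* See Section IV-D. ∎

**Remark 2.** If $Y$ and $Z$ are independent, then $F(U)=I(U;Y)+I(U;Z)$, and we recover [1, Theorem 2]. With correlation the two terms need not add. Let $X$ be a fair bit, let $Y$ and $Z$ be its outputs through independent binary symmetric channels with crossover probability $0.1$, and let $R_1=\log2$. Then $\theta_2^*=F(X)\approx0.657$ bits. This lies strictly between $I(X;Z)\approx0.531$ bits and $I(X;Y,Z)\approx0.742$ bits.

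**Remark 3.** The two cases of Theorem 2 can differ. Let $X=(A,B)$ be two independent fair bits, let $Y$ be $A$ erased with probability $1/2$, and let $Z=B$. Then $I(U;Y)=\frac12I(U;A)$ and $F(U)=\frac12I(U;A)+I(U;B)$, while $I(U;A)+I(U;B)\le R_1$. For $0<R_1\le\log2$, every pair in $\mathcal R(R_1)$ has $\theta_1+\theta_2\le R_1$, whereas $(\theta_1^*,\theta_2^*)=(R_1/2,R_1)$.

We now turn to positive cooperation rates. The following outer bound differs from (2) only in the conditioning of the last constraint.

**Theorem 3 (Positive Cooperation Rates).** *Assume (4) and $R_2>0$. Then $\mathcal E(R_1,R_2)$ lies in the closure of the set of nonnegative pairs that satisfy, for some admissible $(U,V)$,*

$$\theta_1\le I(U;Y),\quad\theta_2\le F(U,V),\quad I(U;X)\le R_1,\quad I(V;Y|U,X,Z)\le R_2.$$

*Proof:* See Section IV-E. ∎

**Corollary 1.** *Assume (4) and $R_2>0$.*

*(a) If $R_2\ge H(Y|Z)$, then $\mathcal E(R_1,R_2)$ is the closure of the set of nonnegative pairs with $\theta_1\le I(U;Y)$ and $\theta_2\le I(U;Y,Z)$ for some $U-X-(Y,Z)$ with $I(U;X)\le R_1$.*

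*(b) If $R_1\ge H(X)$ and $Y-X-Z$ under $P$, then $\mathcal E(R_1,R_2)$ is the closure of the set (2).*

*Proof:* (a) The converse follows from Theorem 3 and (5). For achievability take $V=Y$ in Theorem 1. Then $E_a\ge F(U,Y)=I(U;Y,Z)$. Every $\pi\in\mathcal K$ has $\pi_{UZ}=P_{UZ}$, so

$$E_b\ge I(U;Z)+H(Y|Z)-H(Y|U,Z)=I(U;Y,Z).$$

(b) Given $(U,V)$ from Theorem 3, put $U'=(U,X)$. Then $(U',V)$ is admissible and $I(U';X)\le R_1$. Since $Z$ is independent of $(V,Y)$ given $U'$, we have $I(V;Y|U')=I(V;Y|U,X,Z)\le R_2$. Also $I(U';Y)\ge I(U;Y)$.

Finally, averaging a feasible channel for $(U',V)$ over $P_{X|UVY}$ gives a feasible channel for $(U,V)$. By convexity of divergence, $C_P(U',V)\ge C_P(U,V)$. By (6), the outer bound therefore lies in the closure of (2). ∎

## IV. Proofs

### A. Proof of Theorem 1

*1) Preliminaries:* Write $J_1=I(U;X)$ and $J_2=I(V;Y|U)$. Fix $\delta>0$ and put $\tau=3\delta+\sqrt{6\delta}$. Choose $\mu\in(0,\delta]$ so that every $\mu$-typical $(u^n,v^n,y^n)$ has $\hat I(v^n;y^n|u^n)\ge J_2-\delta$. Let $\mu'\in(0,\mu/3]$ be sufficiently small.

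We use a standard type bound [16, Chapter 2]. If $V^n\sim P^n_{V|U}(\cdot|u^n)$ and $s^n$ is fixed, then

$$\Pr\{\hat I(V^n;s^n|u^n)\ge a\}\le e^{-na+O(\log n)}. \tag{7}$$

*2) Codebook Generation:* Draw $\lceil e^{n(J_1+\delta)}\rceil$ codewords $u^n(i)$ independently from $P_U^n$. For each $i$, draw $\lceil e^{n(J_2+\delta)}\rceil$ codewords $v^n(j|i)$ independently from $P^n_{V|U}(\cdot|u^n(i))$.

Give each $v^n(j|i)$ a label. If $\rho=0$, the label is $j$. Otherwise the labels are independent and uniform on $\{1,\dots,\lceil e^{n(R_2+\delta)}\rceil\}$.

*3) Encoder:* It finds the first $i$ for which $(u^n(i),x^n)$ is $\mu'$-typical. It then checks that

$$\hat I\big(v^n(j|i);x^n\,\big|\,u^n(i)\big)\le J_2+2\delta\qquad\text{for every }j. \tag{8}$$

If both steps succeed it sends $i$. Otherwise it sends $0$, and both detectors reject.

*4) Detector 1:* On receiving $i\ne0$, it accepts if and only if $(u^n(i),y^n)$ is $\mu$-typical. It finds the first $j$ for which $(u^n(i),v^n(j|i),y^n)$ is $\mu$-typical and sends the label of that codeword. If there is no such $j$, it sends $0$.

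*5) Detector 2:* It accepts if and only if both messages are nonzero and some $\hat\jmath$ with the received label meets two conditions:

- $(u^n(i),v^n(\hat\jmath|i),z^n)$ is $\tau$-typical.
- Every $j'\ne\hat\jmath$ with that label has $\hat I(v^n(j'|i);z^n|u^n(i))\le\rho+\delta$.

The second condition is the rule of [8].

*6) Analysis under the Null:* Probabilities are averaged over the code. Each of the following assertions holds with probability tending to one.

The encoder finds an index $i$, and $(u^n(i),X^n,Y^n,Z^n)$ is $2\mu'$-typical by the law of large numbers. Detector 1 then accepts and finds an index $j$. Both searches succeed by the usual covering argument: for small $\mu'$, each candidate in search $k$ succeeds independently with probability at least $e^{-n(J_k+\delta/2)}$.

The index $i$ is chosen without reference to the $v$-codewords. By (7) and the union bound,

$$\hat I\big(v^n(j'|i);X^n,Y^n,Z^n\,\big|\,u^n(i)\big)\le J_2+2\delta\qquad\text{for every }j'.$$

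This implies (8). It also shows that the type $\pi$ of $(u^n(i),v^n(j|i),X^n,Y^n,Z^n)$ has $I_\pi(V;X,Z|U,Y)\le3\delta$.

By Pinsker's inequality, $\pi$ is within $\sqrt{6\delta}$ of $\pi_{UXYZ}\pi_{V|UY}$. The latter is within $2\mu$ of $\pi_{UXYZ}P_{V|UY}$, which is within $\mu$ of $P_{UVXYZ}$. The support condition is inherited from $\pi_{UXYZ}$ and $\pi_{UVY}$. So $\hat\jmath=j$ meets the first condition of Detector 2.

The second condition is void if $\rho=0$. Otherwise, since the labels are independent of everything else, (7) shows that it fails with probability at most $2e^{n\rho}e^{-n(\rho+\delta)+O(\log n)}$. Both Type-I error probabilities therefore vanish.

*7) Analysis under the Alternative:* Suppose Detector 2 accepts. Then for some $(i,j)$ the type $\pi$ of $(u^n(i),v^n(j|i),X^n,Y^n,Z^n)$ meets the three marginal constraints of $\mathcal K$ within $\tau$. By (8), it meets (3) within $2\delta$. In addition, one of the following holds:

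- (a) $\pi_{UVZ}$ is within $\tau$ of $P_{UVZ}$.
- (b) $\rho>0$, $I_\pi(V;Z|U)\le\rho+\delta$, and another codeword $v^n(\hat\jmath|i)$ with the same label is $\tau$-typical with $(u^n(i),Z^n)$.

For fixed $(i,j)$ the tuple is i.i.d. with pmf $P_{UV}\bar P_{XYZ}$. It therefore has type $\pi$ with probability at most $e^{-nD(\pi\|P_{UV}\bar P_{XYZ})}$. Given the tuple, (7) bounds the probability of the last event in (b) by

$$e^{-n(I(V;Z|U)-\rho-\xi(\delta))+O(\log n)},$$

where $\xi(\delta)\to0$ as $\delta\to0$. For $\rho>0$ we have $I(V;Z|U)-\rho=R_2-I(V;Y|U,Z)$.

Now sum over the at most $4e^{n(J_1+J_2+2\delta)}$ pairs $(i,j)$ and the polynomially many types. As $\delta\to0$, the relaxed constraint sets are compact and decrease to the exact ones. Divergence is lower semicontinuous, so the relaxed minima converge to the exact minima. For $\pi\in\mathcal K$, the marginal constraints give

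$$D(\pi\|P_{UV}\bar P_{XYZ})-J_1-J_2=D(\pi\|\bar P_{UVXYZ}).$$

Thus, in the limit $\delta\to0$, the average of $\beta_{2,n}$ has exponent at least $\min\{E_a,E_b\}$. The same count over $i$ alone gives $E_1(U)$ for $\beta_{1,n}$.

By Markov's inequality, some code has all four error probabilities at most five times their averages. Letting $\delta$ tend to zero slowly with $n$ meets the rate constraints. ∎

### B. Proof of Proposition 1

Let $Y,Z\in\{\pm1\}$, $X=(A,B)\in\{\pm1\}^2$ and $q(a,b)=\frac14(1+\frac{ab}2)$. For small $R>0$, put $R_2=R$, $\eta=\exp(-R^{-3/4})$ and

$$P(x,y,z)=\tfrac14q(x),\qquad\bar P(x,y,z)=q(x)\Big[(1-\eta)\mathbf 1\{(y,z)=x\}+\tfrac\eta4\Big].$$

*1) The Bound (2):* Since $R_1=0$, the variable $U$ is independent of $(X,Y,Z)$. The minimization in $E_2$ thus splits over the values $u$.

Condition on one such value. Write $I_u=I(V;Y|U=u)$, $b_v=\mathbb E[Y|V=v]$ and $\gamma=\Pr\{|b_V|>1/4\}$. Then $\mathbb Eb_V=0$. Pinsker's inequality gives $\mathbb Eb_V^2\le2I_u$, and so $\gamma\le32I_u$.

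If $\gamma>1/3$, then $I_u>1/96$. The null pmf is feasible, and its divergence is at most $\log(1/\eta)\le96I_u\log(1/\eta)$.

If $\gamma\le1/3$, let $c_v=\frac1{2(1-\gamma)}$ when $|b_v|\le1/4$, and $c_v=0$ otherwise. Define

$$\pi_v(y,z)=\tfrac14(1+b_vy+c_vyz),\qquad\pi(v,x,y,z)=P(v)\pi_v(y,z)\mathbf 1\{x=(y,z)\}.$$

This is a pmf because $|b_v|+c_v\le1$. It has the required $(V,Y)$- and $(V,Z)$-marginals. Its $X$-marginal is $q$ because $\mathbb Ec_V=1/2$. Its divergence equals

$$-\log(1-3\eta/4)+\mathbb ED(\pi_V\|q)-I_u.$$

Bounding divergence by $\chi^2$-divergence and using $q\ge1/8$, we get

$$\mathbb ED(\pi_V\|q)\le2\,\mathbb E\big[b_V^2+(c_V-\tfrac12)^2\big]\le4I_u+\frac{\gamma}{2(1-\gamma)}\le28I_u.$$

Averaging the two cases over $u$ gives, for small $R$,

$$E_2(U,V)\le\eta+96R\log(1/\eta)=\eta+96R^{1/4}. \tag{9}$$

*2) The Bound of Theorem 1:* Let $U$ be constant. Let $V\in\{\pm1\}$ be the output of a binary symmetric channel with input $Y$ and $\mathbb E[VY]=r=\frac43\sqrt R$. For small $R$ we have $I(V;Y)=r^2/2+O(r^4)\le R$, so $\rho=0$.

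Let $\pi$ be feasible for $E_a$, and put $S=A-B/2$. Under the product pmf $P_Vq$,

$$\mathbb Ee^{sVS}=\tfrac34\cosh\tfrac s2+\tfrac14\cosh\tfrac{3s}2=\cosh^3\tfrac s2\le e^{3s^2/8}.$$

By (3) and the variational formula for divergence,

$$R\ge I_\pi(V;X)\ge\sup_s\big\{s\,\mathbb E_\pi[VS]-3s^2/8\big\}=\tfrac23\big(\mathbb E_\pi[VS]\big)^2.$$

On the other hand, the marginal constraints force $\mathbb E_\pi[V(Y-Z/2)]=r$. Since $|S-(Y-Z/2)|\le3\cdot\mathbf 1\{X\ne(Y,Z)\}$,

$$\pi\{X\ne(Y,Z)\}\ge\tfrac13\Big(\tfrac43-\sqrt{\tfrac32}\Big)\sqrt R\ge\frac{\sqrt R}{28}.$$

This event has probability at most $\eta$ under $\bar P$. By (1),

$$E_a(U,V)\ge\frac{R^{-1/4}}{28}-\log2. \tag{10}$$

As $R\to0$, the right side of (9) tends to zero and that of (10) to infinity. ∎

### C. Two Lemmas for the Converses

Assume (4) from now on.

Let $X^n$ have an arbitrary pmf, and let $(Y^n,Z^n)$ be its output through the memoryless channel $P_{YZ|X}$. Let $M$ be a function of $X^n$, and $V$ a function of $(M,Y^n)$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of these variables. Put

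$$U_t=(M,X^{t-1},Z^{t-1},Y_{t+1}^n),\qquad U=(T,U_T).$$

Write $Q$ for the joint law, and define

$$d_X=D(Q_{X^n|M}\|P_X^n|Q_M),\qquad d_Y=D(Q_{Y^n|M}\|P_Y^n|Q_M).$$

**Lemma 1.**

*(a) The law of $(U,V,X_T,Y_T,Z_T)$ factors as $Q_{UX_T}P_{YZ|X}Q_{V|UY_T}$.*

*(b) There is a number $\Delta\ge0$ such that both*

$$\tfrac1nd_X=D(Q_{X_T|U}\|P_X|Q_U)-\Delta\quad\text{and}\quad\tfrac1nd_Y=D(Q_{Y_T|U}\|P_Y|Q_U)-\Delta.$$

*(c) There is a sequence $\tilde Z^n$, jointly distributed with $(M,Y^n)$, such that $(M,V,\tilde Z^n)$ has the law of $(M,V,Z^n)$ and*

$$D(Q_{Y^n\tilde Z^n|M}\|P_{YZ}^n|Q_M)\le d_Y+nC_Q(U,V).$$

*Here $C_Q(U,V)$ is computed from the law of $(U,V,Y_T,Z_T)$.*

*Proof:* (a) The variable $U_t$ is a function of $X^n$ and of channel outputs at times other than $t$. So $(Y_t,Z_t)$ has law $P_{YZ|X}(\cdot|X_t)$ given $(U_t,X_t)$.

Next, $V$ is a function of $(U_t,Y_t,Y^{t-1})$. Given $(X^{t-1},Z^{t-1})$, the sequence $Y^{t-1}$ is independent of $(M,X_t^n,Y_t^n,Z_t^n)$. Hence $V-(U_t,Y_t)-(X_t,Z_t)$ is a Markov chain.

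(b) Entropies here are under $Q$. The telescoping form of the Csiszár sum identity gives

$$
\begin{aligned}
H(X^n|M)-H(Y^n|M)&=\sum_t\big[H(X^t,Y_{t+1}^n|M)-H(X^{t-1},Y_t^n|M)\big]\\
&=\sum_t\big[H(X_t|U_t)-H(Y_t|U_t)\big].
\end{aligned}
$$

In the last step $Z^{t-1}$ was added to the conditioning. This changes nothing, since $Z^{t-1}$ is independent of $(M,X_t^n,Y_t^n)$ given $X^{t-1}$. We may therefore define

$$n\Delta=H(Y^n|M)-\sum_tH(Y_t|U_t)=H(X^n|M)-\sum_tH(X_t|U_t).$$

The first expression is nonnegative because $U_t$ contains $(M,Y_{t+1}^n)$. The claim follows from $d_X=-H(X^n|M)-\sum_t\mathbb E\log P_X(X_t)$ and the same formula for $d_Y$.

(c) Let $W_t=(U_t,V)$, and let $\kappa_t$ attain $C_Q(W_t)$ for the law of $(W_t,Y_t,Z_t)$. Start from $(M,V,Y^n)$. For $t=1,\dots,n$ in turn, put

$$\tilde W_t=(M,\tilde X^{t-1},\tilde Z^{t-1},Y_{t+1}^n,V)$$

and draw, with fresh randomness,

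$$\tilde Z_t\sim\kappa_t(\cdot|\tilde W_t,Y_t),\qquad\text{then}\qquad\tilde X_t\sim Q_{X_t|W_tZ_t}(\cdot|\tilde W_t,\tilde Z_t).$$

We show by induction that $(\tilde W_t,Y_t)$ has the law of $(W_t,Y_t)$. This is clear for $t=1$. If it holds for $t$, the constraint on $\kappa_t$ gives $(\tilde W_t,\tilde Z_t)$ the law of $(W_t,Z_t)$. So $(\tilde W_t,\tilde Z_t,\tilde X_t)$ has the law of $(W_t,Z_t,X_t)$.

For $t<n$, these last two tuples are $(\tilde W_{t+1},Y_{t+1})$ and $(W_{t+1},Y_{t+1})$ up to order, which completes the induction. For $t=n$, they contain $(M,V,\tilde Z^n)$ and $(M,V,Z^n)$, which thus have the same law.

By the chain rule, the divergence in (c) equals

$$d_Y+\sum_t\mathbb E\,D\big(Q_{\tilde Z_t|M,Y^n,\tilde Z^{t-1}}\,\big\|\,P_{Z|Y}(\cdot|Y_t)\big).$$

By convexity, conditioning also on $\tilde X^{t-1}$ cannot decrease the $t$-th term. The conditional law of $\tilde Z_t$ then becomes $\kappa_t(\cdot|\tilde W_t,Y_t)$, and the term becomes $C_Q(W_t)$. Finally, $\sum_tC_Q(W_t)=nC_Q(U,V)$, since the minimization splits over the values of $T$. ∎

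**Lemma 2.** *Let $(U,V)$ be admissible with $I(U;X)\le R_1+\Delta$, where $\Delta\ge0$. Then some admissible $(U',V')$ satisfies*

$$I(U';X)\le R_1,\qquad I(U';Y)\ge I(U;Y)-\Delta,\qquad F(U',V')\ge F(U,V)-\Delta,$$

*and $I(V';Y|U',X,Z)\le I(V;Y|U,X,Z)$. If $V$ is constant, so is $V'$.*

*Proof:* Using an independent coin, keep $(U,V)$ with probability $\lambda$. Otherwise replace $U$ by a new symbol and $V$ by a fixed one of its values. This multiplies all four quantities by $\lambda$.

If $I(U;X)\le R_1$, take $\lambda=1$. Otherwise take $\lambda=R_1/I(U;X)$. By (5), each of $I(U;Y)$ and $F(U,V)$ drops by at most $(1-\lambda)I(U;X)\le\Delta$. ∎

### D. Proof of Theorem 2

*1) Preliminaries:* For a pmf $p$ on $\mathcal X$, let $p_Y$ and $p_Z$ be its images under $P_{Y|X}$ and $P_{Z|X}$. Put

$$g_0(p)=D(p\|P_X),\quad g_1(p)=D(p_Y\|P_Y),\quad g_2(p)=\min_{\pi_Y=p_Y,\ \pi_Z=p_Z}D(\pi_{YZ}\|P_{YZ}).$$

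These functions are continuous, hence bounded. For $g_2$, note that a small change of marginals can be matched by a small change of any coupling, and that $P_{YZ}>0$.

The averages $\mathbb Eg_k(P_{X|U})$ for $k=0,1,2$ are $I(U;X)$, $I(U;Y)$ and $F(U)$. By the support lemma [16, Lemma 15.4], these three averages and $P_X$ can be preserved with $|\mathcal U|\le|\mathcal X|+2$. In particular, $\mathcal R(R_1)$ is compact.

*2) Achievability:* Theorem 1 with constant $V$, together with (6), achieves $\mathcal R(R_1)$ with vanishing Type-I errors. Detector 1 then sends only $0$ or $1$.

Now let $\epsilon_1+\epsilon_2\ge1$. If $|\mathcal X|=1$, then $\theta_1^*=\theta_2^*=0$. Otherwise we switch between two codes, following [13], [14]. The largest atom of $P_X^n$ tends to zero, so there are sets $\mathcal S_n$ with $P_X^n(\mathcal S_n)\to1-\epsilon_1$. The encoder uses one extra bit to announce whether $X^n\in\mathcal S_n$.

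If it is, the terminals run a code achieving $\theta_1^*$, and Detector 2 rejects. If not, they run a code achieving $\theta_2^*$, and Detector 1 rejects but still sends its bit. The Type-I errors tend to $\epsilon_1$ and $1-\epsilon_1\le\epsilon_2$. Each Type-II error is at most that of the corresponding code.

*3) Change of Measure:* For the converse, first let $\epsilon_1+\epsilon_2<1$. Take codes achieving $(\theta_1,\theta_2)$ with $\log\|\phi_{2,n}\|=o(n)$. Fix $\gamma\in(0,1)$ with $\epsilon_1+\epsilon_2<(1-\gamma)^2$.

Let $\mathcal G$ be the set of $x^n$ given which each detector accepts with null probability at least $\gamma$. By Markov's inequality, for large $n$,

$$P_X^n(\mathcal G)\ge1-\frac{\alpha_{1,n}+\alpha_{2,n}}{1-\gamma}\ge\gamma.$$

For each $x^n\in\mathcal G$ choose a value $j(x^n)$ such that, under the null,

$$\Pr\{M_2=j(x^n)\text{ and Detector 2 accepts}\mid X^n=x^n\}\ge\gamma/\|\phi_{2,n}\|.$$

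Apply Lemma 1 with $X^n\sim P_X^n(\cdot|\mathcal G)$, $M=(\phi_{1,n}(X^n),j(X^n))$ and constant $V$. Then

$$d_X=I_Q(M;X^n)+D(Q_{X^n}\|P_X^n)\le nR_1+o(n). \tag{11}$$

For $m=(m_1,j)$ define three sets:

- $\mathcal A_m$ contains the $y^n$ on which Detector 1 accepts given $m_1$.
- $\mathcal B_m$ contains the $y^n$ with $\phi_{2,n}(m_1,y^n)=j$.
- $\mathcal C_m$ contains the $z^n$ on which Detector 2 accepts given $(m_1,j)$.

Detector 2 accepts on all of $\mathcal B_m\times\mathcal C_m$ when $M_1=m_1$. By (4) and $Q_{X^n}\le P_X^n/\gamma$,

$$\sum_mQ_M(m)P_Y^n(\mathcal A_m)\le\frac{\beta_{1,n}}\gamma,\qquad\sum_mQ_M(m)P_{YZ}^n(\mathcal B_m\times\mathcal C_m)\le\frac{\beta_{2,n}}\gamma. \tag{12}$$

*4) Blowing Up:* We use the blowing-up lemma [16, Lemma 5.4]. For a discrete memoryless channel and any $a_n=o(n)$, it provides $\ell_n=o(n)$ and $\zeta_n\to0$ with the following property. Whenever an output set has probability at least $e^{-a_n}$ given an input $x^n$, its Hamming neighborhood of radius $\ell_n$ has probability at least $1-\zeta_n$ given $x^n$.

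Given any $x^n\in\mathcal G$ with $M=m$, each of the three sets has probability at least $\gamma/\|\phi_{2,n}\|=e^{-o(n)}$. Mark their neighborhoods by a superscript $+$. Since $(M,\tilde Z^n)$ has the law of $(M,Z^n)$,

$$Q\{Y^n\in\mathcal A_M^+\}\ge1-\zeta_n,\qquad Q\{(Y^n,\tilde Z^n)\in\mathcal B_M^+\times\mathcal C_M^+\}\ge1-2\zeta_n. \tag{13}$$

Every point of $\mathcal B_m^+\times\mathcal C_m^+$ differs in at most $2\ell_n$ positions from a point of $\mathcal B_m\times\mathcal C_m$. Because $P_{YZ}>0$, the $P^n_{YZ}$-probabilities of the two points differ by a factor $e^{o(n)}$. A Hamming ball of radius $2\ell_n$ has $e^{o(n)}$ points. So enlarging the rectangle multiplies its probability by at most $e^{o(n)}$, uniformly in $m$. The same is true of $\mathcal A_m$.

Hence (12) holds for the enlarged sets with right sides $e^{o(n)}\beta_{k,n}$. Combining this with (13), (1) and Lemma 1(c) gives

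$$\theta_1\le\tfrac1nd_Y+o(1),\qquad\theta_2\le\tfrac1nd_Y+C_Q(U)+o(1). \tag{14}$$

*5) Single-Letterization:* Let $G_k=\mathbb Eg_k(Q_{X_T|U})$. The chain rule gives $G_2=G_1+C_Q(U)$. By Lemma 1(b), inequalities (11) and (14) become

$$G_0\le R_1+\Delta+o(1),\qquad\theta_k\le G_k-\Delta+o(1),\quad k=1,2. \tag{15}$$

It remains to correct the marginal of $X_T$. We have

$$D(Q_{X_T}\|P_X)\le\tfrac1nD(Q_{X^n}\|P_X^n)\le\tfrac1n\log(1/\gamma)\to0.$$

Since $P_X>0$, we can write $P_X=(1-s_n)Q_{X_T}+s_nq_n$ with pmfs $q_n$ and $s_n\to0$. Multiply the probabilities of the values of $U$ by $1-s_n$, keeping their posteriors. Add one value with probability $s_n$ and posterior $q_n$.

The resulting auxiliary variable has $X$-marginal $P_X$, and each $G_k$ changes by $o(1)$. Applying Lemma 2 with $\Delta+o(1)$ in place of $\Delta$, we obtain from (15) a variable $U'$ with

$$I(U';X)\le R_1,\qquad\theta_1\le I(U';Y)+o(1),\qquad\theta_2\le F(U')+o(1).$$

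By compactness, $(\theta_1,\theta_2)\in\mathcal R(R_1)$.

*6) The Case $\epsilon_1+\epsilon_2\ge1$:* Make one detector always accept, leaving the messages unchanged. Its Type-I error is then zero, so the case just proved applies and bounds the exponent of the other detector. Hence $\theta_k\le\theta_k^*$ for $k=1,2$. ∎

### E. Proof of Theorem 3

Take codes achieving $(\theta_1,\theta_2)$ with $\epsilon_1=\epsilon_2=\epsilon$. Apply Lemma 1 with $X^n\sim P_X^n$, $M=M_1$ and $V=M_2$. By part (a), $(U,V)$ is admissible for $(X,Y,Z)=(X_T,Y_T,Z_T)$.

Under the alternative, $(M_1,Y^n,Z^n)$ has law $Q_MP_{YZ}^n$. By part (c), Detector 2 accepts with probability $1-\alpha_{2,n}$ when the detectors are run on $(M_1,Y^n,\tilde Z^n)$. Detector 1 then accepts with probability $1-\alpha_{1,n}$. Inequality (1) and parts (b) and (c) give

$$(1-\epsilon)\theta_1\le I(U;Y)-\Delta+o(1),\qquad(1-\epsilon)\theta_2\le F(U,V)-\Delta+o(1).$$

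Since $d_X=I(M_1;X^n)\le\log\|\phi_{1,n}\|$, part (b) also gives $I(U;X)\le R_1+\Delta+o(1)$. For the cooperation rate,

$$
\begin{aligned}
\log\|\phi_{2,n}\|&\ge I(M_2;Y^n|X^n,Z^n)\\
&\stackrel{(i)}=\sum_t\big[H(Y_t|X_t,Z_t)-H(Y_t|M_2,X^n,Z^n,Y_{t+1}^n)\big]\\
&\stackrel{(ii)}\ge\sum_t\big[H(Y_t|U_t,X_t,Z_t)-H(Y_t|M_2,U_t,X_t,Z_t)\big]\\
&=nI(V;Y|U,X,Z).
\end{aligned}
$$

Step $(i)$ uses the chain rule and memorylessness. Step $(ii)$ holds because conditioning reduces entropy and $U_t$ is a function of $(X^n,Z^n,Y_{t+1}^n)$.

Lemma 2 now removes $\Delta$ and enforces the constraint on $R_1$. Since $R_2>0$, a second time-sharing step with $\lambda\to1$ removes the $o(1)$ excess in the cooperation rate, at a cost of $o(1)$ in the exponents. Thus $(1-\epsilon)\,\mathcal E(R_1,R_2,\epsilon,\epsilon)$ lies in the closed set of the theorem. Letting $\epsilon\to0$ finishes the proof. ∎
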